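# An Edge-Calibrated Double-Model Approach to Asymptotically Optimal Tikhonov Parameter Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Double-model rules choose a regularization parameter from the disagreement of two reconstructions, but they need an external target and carry no error guarantee. We remove the target and prove oracle inequalities for two-dimensional continuum deblurring with the identity penalty. The image is any bounded function of bounded variation that has edges. Three blur models are covered: periodic Gaussian-type blur, periodic disc blur of almost every radius, and positive radial symbols of finite order $\beta>1$ with periodic or zero boundary values. In each, the half-pixel disagreement of the periodic surrogate determines the bias of the original operator to leading order.

The resulting rule uses no model of the noise. If its pilot settings are fine enough for the image, then for every sufficiently small noise vector its error is at most $3+\varepsilon$ times the smallest sum of bias and propagated noise. If the edges are randomly placed and the noise is independent of the image, the error is at most $1+\varepsilon$ times the oracle error with high probability. For white noise and finite-order blur, a parameter selected with the tapered surrogate alone transfers to the zero-boundary operator with arbitrarily small asymptotic loss. For white noise and periodic Gaussian blur, the oracle-associated target obeys a fourth-root-of-logarithm law in the small-pixel limit.

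## 1 Introduction

Let an image $u$ be observed through a known blur $A$,
$$b=Au+\eta ,$$
with unknown noise $\eta$. The Tikhonov reconstruction $x_\lambda$ minimizes $\|Ax-b\|^2+\lambda\|x\|^2$. A parameter rule should make the error $E(\lambda)=\|x_\lambda-u\|$ close to the oracle error $E_{\rm or}=\inf_{\lambda>0}E(\lambda)$.

The established guarantees draw their information from the noise. Unbiased risk estimation and generalized cross-validation have asymptotically exact oracle inequalities under a white-noise model [6, 16], the latter for the prediction error. Deterministic quasi-optimality results assume a known noise norm [20]. Rules that use no noise level have been analyzed under spectral conditions on the noise [13], under white noise [10], or for Gaussian solutions and Gaussian noise [3].

Double-model rules [17, 12, 25] reconstruct the same data with two slightly different models and match the disagreement to a target $\tau$. Español, Juvonen, Siltanen, Trombini and Wu [9] combine this idea with the operator approximation of [7]. Their Structured-Surrogate Double-Model (SSDM) framework compares a periodic surrogate with its half-pixel shift, and they establish when a target determines a unique parameter. They leave three questions open:

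- How is the disagreement related to the error?
- Can the target be inferred from the data?
- When is the surrogate's parameter accurate for the original operator?

We answer these questions, asymptotically, by drawing the information from the image instead of the noise. The fine-scale spectrum of an image with edges is governed by its *edge energy* $\mathcal J(u)$, the integral of the squared jump along the edges. This is Porod's law [19], proved for bounded BV functions by Beretti and Gennaioli [4]. We show that the law persists in the eigenbasis of a zero-boundary blur and across the zeros of the disc blur. The half-pixel disagreement measures $\mathcal J(u)$ at a coarse scale, where noise is harmless. This leads to the pipeline
$$
b\;\longrightarrow\;\underbrace{(\widetilde A,\widetilde AS_\pm)}_{\text{double models}}\;\longrightarrow\;\underbrace{\widehat{\mathcal J}}_{\text{edge energy}}\;\longrightarrow\;\widehat\lambda\in\arg\min_\lambda\big\{\|x_\lambda\|^2+2\widehat{\mathcal J}\,\ell(\lambda)\big\},
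$$
where $\ell$ is a one-dimensional integral of the surrogate's symbol.

For the three blur models of Section 2, bounded BV images with edges, sufficiently fine settings and sufficiently small noise, we prove:

- an *edge law* that gives the bias of the original operator in terms of the surrogate disagreement (Theorem 3.3, Corollary 3.4, Proposition 3.5);
- our main result: a bound with constant $3+\varepsilon$ against bias plus propagated noise for **every** noise vector, and $E(\widehat\lambda)\le(1+\varepsilon)E_{\rm or}$ with high probability for **any** noise independent of randomly placed edges (Theorem 4.5);
- asymptotically lossless parameter transfer to zero-boundary blur of finite order, under white noise (Theorem 5.1);
- the law of the oracle-associated target for periodic Gaussian blur and white noise, which matches the values reported in [9] (Proposition 5.2).

In Theorem 4.5 the noise may be coloured, non-Gaussian, non-stationary or a fixed pattern. We know of no earlier rule with these guarantees. The settings must depend on the image, as Bakushinskii's argument [2] requires, but one choice serves all smaller noise.

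Several ingredients are borrowed. Squared jumps govern the bias of kernel density estimators [23], and pilot estimation of a bias constant is the plug-in idea [21]. Tapering against boundary effects is standard in spectral estimation [8]. Our discretization of the Tikhonov path follows the theory of ordered smoothers [14]. Exceptional blur widths already occur in periodic boxcar deconvolution [11].

Section 2 defines the rule, Section 3 relates disagreement to bias, and Section 4 proves the oracle inequalities. Section 5 treats transfer, targets and limitations. The longer proofs are in the appendices.

## 2 The edge-calibrated framework

**Blur models.** Let $\mathbb T^2=\mathbb R^2/\mathbb Z^2$, with frequencies $\xi\in2\pi\mathbb Z^2$. Unmarked norms are $L^2$ norms. The surrogate $\widetilde A$ is the Fourier multiplier $a(|\xi|)$, where $a$ is real and continuous and $a(0)=1$. The original operator $A$ acts on $L^2(\Omega)$: it extends by zero, applies $\widetilde A$, and restricts to $\Omega$.

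**Assumption 2.1 (Standing assumptions).** One of the following holds.

- **(M1)** $\Omega=\mathbb T^2$ and $a(r)=\exp(-(wr)^q/2)$ with $w,q>0$. The case $q=2$ is Gaussian blur.
- **(M2)** $\Omega=\mathbb T^2$ and $a(r)=2J_1(\rho r)/(\rho r)$, the disc blur of radius $\rho$.
- **(M3)** $a>0$ and $r^\beta a(r)\to c>0$ for some $\beta>1$. Here $\Omega$ is either $\mathbb T^2$ or an open rectangle with closure in $(0,1)^2$. The rectangle gives the zero-boundary model.

In (M2), every statement is asserted for almost every $\rho$. The exceptional null set may depend on the image, or on its law if the image is random. We exclude the countably many radii for which some $a(|\xi|)$ vanishes. Thus $A$ is always compact, self-adjoint and injective.

**Images.** An *image* is a real function $u\in BV(\Omega)\cap L^\infty(\Omega)$. Let $J_u\subset\Omega$ be its jump set, with normal $\nu$ and jump $[u]$; see [1]. Put
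$$\mathcal J(u)=\int_{J_u}[u]^2\,d\mathcal H^1,\qquad \mathcal J_\pm(u)=\int_{J_u}[u]^2(\nu_1\pm\nu_2)^2\,d\mathcal H^1 ,$$
so that $\mathcal J_++\mathcal J_-=2\mathcal J$. The image *has edges* if $\mathcal J(u)>0$.

**Step 1: taper the data.** If $\Omega=\mathbb T^2$, put $\chi=1$. Otherwise take $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$ and $\chi=1$ at distance at least $d$ from $\partial\Omega$. Let $\widetilde x_\lambda=(\widetilde A^2+\lambda)^{-1}\widetilde A\chi b$.

**Step 2: measure two disagreements.** Let $S_\pm$ be the two diagonal half-pixel perturbations for pixel size $h$. Their multipliers $\gamma_\pm$ are either $e^{-ih(\xi_1\pm\xi_2)/2}$ (pure phase), or this factor times $\cos(h\xi_1/2)\cos(h\xi_2/2)$ (bilinear). As in [9], $D_\pm(\lambda)$ is the distance between the Tikhonov reconstructions for $\widetilde A$ and $\widetilde AS_\pm$, here from the data $\chi b$.

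**Step 3: estimate the edge energy.** Define
$$\kappa(\lambda)=\frac1\pi\int_0^\infty\Big(\frac{a(r)^2}{a(r)^2+\lambda}\Big)^2dr,\qquad \ell(\lambda)=\frac1\pi\int_1^\infty\frac{\lambda}{a(r)^2+\lambda}\,\frac{dr}{r^2},$$
with $\ell(0)=0$. At a pilot weight $\mu>0$, set
$$\widehat{\mathcal J}=\frac{2\big(D_+(\mu)^2+D_-(\mu)^2\big)}{h^2\kappa(\mu)} .$$

**Step 4: select the weight.** With $x_\lambda=(A^2+\lambda)^{-1}Ab$, choose any
$$\widehat\lambda\in\arg\min_{0\le\lambda\le\mu}\big\{\|x_\lambda\|^2+2\widehat{\mathcal J}\ell(\lambda)\big\}.\tag{1}$$
Here $x_0=\lim_{\lambda\downarrow0}x_\lambda$ if this limit exists, and $\|x_0\|=\infty$ otherwise. The minimum is therefore attained. The SSDM target becomes an output: it is the normalized disagreement at $\widehat\lambda$.

**Settings and noise.** A statement holds *for all sufficiently fine settings* if it holds for every taper with $d\le d_0$, every $\mu\le\mu_0(\chi)$ and every $h\le h_0(\chi,\mu)$, for some positive thresholds.

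The noise enters only through $A\eta$ and $\widetilde A\chi\eta$. We measure it by
$$|\eta|=\|A\eta\|+\|\widetilde A\chi\eta\| .$$
Both operators are Hilbert–Schmidt. Hence Gaussian white noise $\eta=\sigma W$ is admissible along with every $\eta\in L^2(\Omega)$, and $|\sigma W|\to0$ as $\sigma\to0$.

Finally, write $x_\lambda-u=z_\lambda-e_\lambda$, where
$$e_\lambda=\lambda(A^2+\lambda)^{-1}u,\qquad z_\lambda=(A^2+\lambda)^{-1}A\eta$$
are the bias and the propagated noise.

## 3 What the disagreement says about the error

### 3.1 The spectrum of an image with edges

For $f\in L^2(\mathbb T^2)$ define the measures $m^f_\pm=\sum_\xi(\xi_1\pm\xi_2)^2|\widehat f(\xi)|^2\delta_{|\xi|}$ on $(0,\infty)$. The first lemma is a periodic, directional form of [4, Theorem 1.2 and Corollary 1.3].

**Lemma 3.1 (Porod's law).** For every image $U$ on $\mathbb T^2$, as $R\to\infty$,
$$\frac{m^U_\pm([0,R])}{R}\to\frac{\mathcal J_\pm(U)}\pi,\qquad R\sum_{|\xi|\ge R}|\widehat U(\xi)|^2\to\frac{\mathcal J(U)}\pi .\tag{2}$$

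The second lemma shows that tapering leaves no model error. It only changes the image.

**Lemma 3.2 (Tapered data are surrogate data).** For every image $u$ there is $u_\chi\in L^2(\mathbb T^2)$ with $\chi Au=\widetilde Au_\chi$. It satisfies (2) with the constants $\mathcal J_\pm(\chi u)$ and $\mathcal J(\chi u)$.

Both lemmas are proved in Appendix A.1.

### 3.2 The edge law

Let
$$N_u(s)=\|\mathbf 1_{[0,s]}(A^2)u\|^2,\qquad \omega(s)=\frac1\pi\int_{\{r\ge1:\;a(r)^2\le s\}}\frac{dr}{r^2}.$$
The function $N_u$ refers to the eigenbasis of the original operator, which is not explicit in the zero-boundary model. The function $\omega$ involves only the surrogate.

**Theorem 3.3 (Edge law).** Under Assumption 2.1, $\omega$ is regularly varying at $0$. Its index $\theta$ is $0$ in (M1), $1/3$ in (M2) and $1/(2\beta)$ in (M3). For every image $u$, as $s\to0$,

(i) $N_u(s)=(\mathcal J(u)+o(1))\,\omega(s)$;

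(ii) $m^{u_\chi}_\pm(\{a^2>s\})=(\mathcal J_\pm(\chi u)+o(1))\,|\{r>0:a(r)^2>s\}|/\pi$.

*Proof.* In (M1) put $r_s=(\log 1/s)^{1/q}/w$, and in (M3) put $r_s=(c^2/s)^{1/(2\beta)}$. The set $\{a^2\le s\}$ lies between two half-lines that start at $(1+o(1))r_s$. Hence $\omega(s)\sim1/(\pi r_s)$. Lemmas 3.1 and 3.2 give (ii), and they give (i) when $\Omega=\mathbb T^2$.

Part (i) for the zero-boundary model is proved in Appendix A.2. The disc blur is treated in Appendix A.3. ∎

In the zero-boundary model, $\partial\Omega$ does not count as an edge, even where $u$ does not vanish on it.

**Corollary 3.4 (Bias).** For every image $u$, as $\lambda\to0$,
$$\frac{\langle e_\lambda,u\rangle}{\ell(\lambda)}\to\mathcal J(u),\qquad\frac{\|e_\lambda\|^2}{\ell(\lambda)}\to(1-\theta)\mathcal J(u).$$
Moreover, $\ell(\lambda)\sim c_\theta\,\omega(\lambda)$, where $c_\theta=\int_0^\infty t^\theta(1+t)^{-2}dt$.

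*Proof.* By Fubini's theorem,
$$\ell(\lambda)=\int_0^\infty\frac{\omega(\lambda t)\,dt}{(1+t)^2},\quad\langle e_\lambda,u\rangle=\int_0^\infty\frac{N_u(\lambda t)\,dt}{(1+t)^2},\quad\|e_\lambda\|^2=\int_0^\infty\frac{2N_u(\lambda t)\,dt}{(1+t)^3}.$$
We have $N_u\le C\omega$. Since $\omega$ is bounded and nondecreasing and $\theta<1/2$, Potter's bounds [5] give $\omega(\lambda t)\le C(1+t)^{1/2}\omega(\lambda)$ for small $\lambda$ and all $t$. Divide by $\omega(\lambda)$ and use dominated convergence, together with $\int_0^\infty2t^\theta(1+t)^{-3}dt=(1-\theta)c_\theta$. ∎

### 3.3 The disagreement measures the edge energy

**Proposition 3.5 (Calibration).** For every image $u$,
$$\lim_{\mu\to0}\ \lim_{h\to0}\ \lim_{|\eta|\to0}\widehat{\mathcal J}=\mathcal J(\chi u),$$
and $\mathcal J(\chi u)\to\mathcal J(u)$ as $d\to0$, uniformly over the tapers.

*Proof.* Noise changes $D_\pm(\mu)$ by at most $2|\eta|/\mu$, so we may take $\eta=0$.

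The reconstruction for $\widetilde AS_\pm$ applies the multiplier $\overline{\gamma_\pm}/(a^2|\gamma_\pm|^2+\mu)$ to $\widetilde A\chi b$. As a function of $\gamma_\pm$, this multiplier is $(2/\mu)$-Lipschitz. Also $|1-\gamma_\pm|\le h|\xi|$, and for fixed $\xi$,
$$\gamma_\pm=1-ih(\xi_1\pm\xi_2)/2+O(h^2),\qquad|\gamma_\pm|^2=1+O(h^2).$$
Dominated convergence gives
$$\lim_{h\to0}\frac{D_\pm(\mu)^2}{h^2}=\frac14\|(\partial_1\pm\partial_2)\widetilde x_\mu\|^2\quad\text{whenever }\widetilde A\chi b\in H^1.\tag{3}$$
This is the directional roughness of [9]. It applies here because $\widetilde A\chi b=\widetilde A^2u_\chi\in H^1$.

With $\phi_\mu(s)=s^2/(s+\mu)^2$, we have
$$\|(\partial_1\pm\partial_2)\widetilde x_\mu\|^2=\int m^{u_\chi}_\pm(\{a^2>s\})\,d\phi_\mu(s),\qquad\kappa(\mu)=\frac1\pi\int|\{a^2>s\}|\,d\phi_\mu(s).$$
For fixed $s_0>0$, the range $s\ge s_0$ contributes $O(1)$ to both integrals, while $\kappa(\mu)\to\infty$. Theorem 3.3(ii) therefore gives
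$$\|(\partial_1\pm\partial_2)\widetilde x_\mu\|^2=(\mathcal J_\pm(\chi u)+o(1))\,\kappa(\mu)\qquad(\eta=0).\tag{4}$$
Adding the two signs proves the first claim. The second follows from $\mathcal J(\chi u)=\int_{J_u}\chi^2[u]^2d\mathcal H^1$. ∎

## 4 Selection without a noise model

The criterion (1) comes from the identity
$$\|x_\lambda\|^2+2\langle e_\lambda,u\rangle=\|u\|^2+E(\lambda)^2+2\langle u,z_\lambda\rangle .\tag{5}$$
The last term can be much larger than $E(\lambda)^2$. Only its increments matter for selection, however, and these are inner products of bias with propagated noise.

### 4.1 A deterministic comparison

**Lemma 4.1 (Increments).** Let $0\le\lambda<\lambda'$, where $\lambda=0$ is allowed if $x_0$ exists. Then
$$\|e_{\lambda'}-e_\lambda\|^2\le\|e_{\lambda'}\|^2-\|e_\lambda\|^2,\qquad\|z_\lambda-z_{\lambda'}\|^2\le\|z_\lambda\|^2-\|z_{\lambda'}\|^2,\tag{6}$$
$$\langle u,z_\lambda-z_{\lambda'}\rangle=(1-\lambda/\lambda')\langle e_{\lambda'},z_\lambda\rangle.\tag{7}$$

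*Proof.* For (6), apply $(q-p)^2\le q^2-p^2$, valid for $0\le p\le q$, in an eigenbasis of $A$. For (7), use $z_\lambda-z_{\lambda'}=(\lambda'-\lambda)(A^2+\lambda')^{-1}z_\lambda$. ∎

Define
$$E_*=\inf_{\lambda>0}\big(\|e_\lambda\|+\|z_\lambda\|\big),\qquad\Lambda=\{\lambda\ge0:\ \|e_\lambda\|,\|z_\lambda\|\le5E_*\},$$
$$\Gamma=E_*^{-2}\sup_{\lambda,\lambda'\in\Lambda}|\langle e_{\lambda'},z_\lambda\rangle|,$$
with $\Gamma=0$ if $E_*=0$. The benchmark $E_*\ge E_{\rm or}$ uses the noise that actually occurred. The number $\Gamma$ measures its alignment with the bias.

**Proposition 4.2 (Comparison).** Let $0\le\varepsilon_1\le1/20$. Suppose that $5E_*<\|e_\mu\|$ and
$$|\widehat{\mathcal J}\ell(\lambda)-\langle e_\lambda,u\rangle|\le\varepsilon_1\|e_\lambda\|^2\qquad(0\le\lambda\le\mu).\tag{8}$$
Then $E(\widehat\lambda)\le(3+10\varepsilon_1)E_*$ and $\widehat\lambda\in\Lambda$. If also $\Gamma\le1/8$, then
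$$E(\widehat\lambda)^2\le(1+8\Gamma+400\varepsilon_1)E_{\rm or}^2 .$$

*Proof.* The norm $\|e_\lambda\|$ increases with $\lambda$ and $\|z_\lambda\|$ decreases. So for each $\lambda$ the smaller of the two is at most $E_*$, and
$$\max(\|e_\lambda\|,\|z_\lambda\|)\le E(\lambda)+E_*.\tag{9}$$
Write $\widehat E=E(\widehat\lambda)$. For $\lambda\le\mu$, the minimality of $\widehat\lambda$ together with (5), (7) and (8) gives
$$\widehat E^2\le E(\lambda)^2+2\big|\langle e_{\max(\lambda,\widehat\lambda)},z_{\min(\lambda,\widehat\lambda)}\rangle\big|+2\varepsilon_1\big(\|e_\lambda\|^2+\|e_{\widehat\lambda}\|^2\big).\tag{10}$$

*First bound.* Take $\lambda>0$ with $t=\|e_\lambda\|+\|z_\lambda\|<\|e_\mu\|$. Then $\lambda<\mu$. One vector in the inner product in (10) has norm at most $t$, and by (9) the other has norm at most $\widehat E+t$. Hence $y=\widehat E/t$ satisfies
$$(y-3)(y+1)\le2\varepsilon_1\big(1+(y+1)^2\big).$$
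If $y\ge3$, this gives $y-3\le2\varepsilon_1(y+5/4)$, so $y\le3+10\varepsilon_1$. Let $t\downarrow E_*$. Then $\widehat E\le3.5E_*$, and (9) gives $\widehat\lambda\in\Lambda$.

*Second bound.* We may assume $E_*>0$. By (9), $E>4E_*$ outside $\Lambda$, so $E_{\rm or}=\inf_\Lambda E$. Since $\Lambda\subset[0,\mu]$, inequality (10) gives
$$\widehat E^2\le E_{\rm or}^2+(2\Gamma+100\varepsilon_1)E_*^2 .$$
On $\Lambda$ we have $E^2\ge E_*^2/2-2\Gamma E_*^2\ge E_*^2/4$. Thus $E_*^2\le4E_{\rm or}^2$. ∎

This proof uses only $u\in L^2$.

### 4.2 Independent noise cannot align with the edges

**Definition 4.3 (Unpinned edges).** A random image $u$ has *unpinned edges* if, almost surely, $\mathcal J(u)>0$ and $\mathcal H^1(J_u\cap J_{u'})=0$, where $u'$ is an independent copy of $u$.

For example, displace a fixed scene by a random vector that has a density, keeping some edge in view. Jump sets are Lebesgue-null and $\sigma$-finite for $\mathcal H^1$, so Fubini's theorem shows that the edges are unpinned. An arbitrarily small jitter of the camera is enough. The rule does not use the law of $u$.

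**Lemma 4.4 (No alignment).** If $u$ has unpinned edges and $\eta_n$ is any deterministic sequence with $|\eta_n|\to0$, then $\Gamma\to0$ in probability.

*Proof.* If $A\eta_n=0$ then $\Gamma=0$, so assume $A\eta_n\ne0$.

*A deterministic range.* The numbers $r_n=\inf_{\lambda>0}(\sqrt{\ell(\lambda)}+\|z_\lambda\|)$ are deterministic, positive and tend to zero. Put
$$\Lambda_n^M=\{\lambda\ge0:\ \ell(\lambda)+\|z_\lambda\|^2\le Mr_n^2\}.$$
Almost surely, $\|e_\lambda\|^2/\ell(\lambda)$ is positive and continuous, with positive finite limits at $0$ and $\infty$. Hence $E_*/r_n$ is bounded above and below, and $\Lambda\subset\Lambda_n^M$, with random constants that do not depend on $n$. It suffices to prove, for each fixed $M$, that
$$r_n^{-2}\sup_{\lambda,\lambda'\in\Lambda_n^M}|\langle e_{\lambda'},z_\lambda\rangle|\to0\quad\text{in probability}.$$

*Finitely many weights.* Fix $t>0$. Split $\Lambda_n^M$ into at most $1+2M/t^2$ classes on which the increasing function $\ell(\lambda)-\|z_\lambda\|^2$ varies by at most $t^2r_n^2$. Since $\sup\Lambda_n^M\to0$, Corollary 3.4 gives, almost surely,
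$$\|e_\lambda\|^2=(1-\theta)\mathcal J(u)\ell(\lambda)+o(r_n^2)\quad\text{uniformly on }\Lambda_n^M .$$
By (6), within a class $z_\lambda$ moves by at most $tr_n$, and $e_\lambda$ moves by at most $(t\sqrt{\mathcal J(u)}+o(1))r_n$. Both vectors have norm $O(r_n)$. As $t$ is arbitrary, it suffices to treat a deterministic sequence of pairs $\lambda_n,\lambda_n'\in\Lambda_n^M$ with $\lambda_n'>0$.

*Orthogonality.* Let $f_n=e_{\lambda'_n}/\|e_{\lambda'_n}\|$, and let $f_n'$ be the same vector for an independent copy $u'$. Almost surely,
$$\mathcal J(u+u')=\mathcal J(u)+\mathcal J(u').$$
Apply Corollary 3.4 to $u$, $u'$ and $u+u'$. In (M2) this is allowed almost surely for almost every radius, by Fubini's theorem. The bias is linear in the image, so polarization gives $\langle f_n,f'_n\rangle\to0$ almost surely. For every deterministic unit vector $y$,
$$\big(\mathbb E\langle f_n,y\rangle^2\big)^2\le\|\mathbb E[f_n\otimes f_n]\|_{\rm HS}^2=\mathbb E\langle f_n,f_n'\rangle^2\to0 .$$
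Take $y=z_{\lambda_n}/\|z_{\lambda_n}\|$. ∎

### 4.3 The oracle inequalities

**Theorem 4.5 (Optimality of edge-calibrated selection).** Let Assumption 2.1 hold and let $\varepsilon>0$. In each part below, for all sufficiently fine settings there is $\delta>0$ with the stated property. The thresholds and $\delta$ depend on the model, on $\varepsilon$ and on the image or its law, but not on the noise.

(i) *Every noise.* If $u$ is an image with edges, then for every $\eta$ with $|\eta|\le\delta$,
$$\|x_{\widehat\lambda}-u\|\le(3+\varepsilon)\inf_{\lambda>0}\big(\|e_\lambda\|+\|z_\lambda\|\big).$$

(ii) *Independent noise.* If $u$ is a random image with unpinned edges, then for every noise $\eta$ independent of $u$,
$$\mathbb P\Big(\|x_{\widehat\lambda}-u\|\le(1+\varepsilon)\inf_{\lambda>0}\|x_\lambda-u\|\Big)\ge1-\varepsilon-\mathbb P(|\eta|>\delta).\tag{11}$$

(iii) *Stationary noise.* If $\Omega=\mathbb T^2$ and $u$ is a fixed image with edges, then (11) holds for every noise whose law is translation invariant.

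*Proof.* (i) Fix a small $\varepsilon_1>0$. By Proposition 3.5, fine settings and small $\delta$ ensure
$$|\widehat{\mathcal J}-\mathcal J(u)|\le\varepsilon_1(1-\theta)\mathcal J(u)/2 .$$
By Corollary 3.4, this implies (8) once $\mu$ is small. Taking $\lambda=\sqrt\delta$ in the definition of $E_*$ gives
$$E_*\le\|e_{\sqrt\delta}\|+\sqrt\delta .\tag{12}$$
So $5E_*<\|e_\mu\|$ for small $\delta$, and Proposition 4.2 applies.

(ii) Each limit used in (i) holds almost surely, and hence in probability. The settings and $\delta$ can therefore be chosen deterministically so that, with probability at least $1-\varepsilon/2$, the first two hypotheses of Proposition 4.2 hold for all $|\eta|\le\delta$.

Lemma 4.4 applies to every sequence of noise vectors, so
$$\sup_{|\eta|\le\delta}\mathbb P(\Gamma>\varepsilon_1)\to0\qquad(\delta\to0),$$
where the supremum is over deterministic $\eta$. Decrease $\delta$ until this is at most $\varepsilon/2$. Now condition on $\eta$ and apply the second bound of Proposition 4.2.

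(iii) Let $t$ be uniform on $\mathbb T^2$ and independent of $\eta$. Then $u(\cdot-t)$ has unpinned edges. The criterion (1), the function $E$ and the number $\Gamma$ are the same for $(u(\cdot-t),\eta)$ as for $(u,\eta(\cdot+t))$. The latter pair has the law of $(u,\eta)$, so (ii) applies. ∎

Two standard rules fail part (i) on a single sinusoid. In a periodic model take $\eta=\delta'\cos(2\pi nx_1)$, with $\delta'$ small and $n\to\infty$, so that $E_*\to0$. The discrepancy principle, given $\|\eta\|$ and a safety factor above one, keeps $\lambda$ bounded away from zero. The quasi-optimality functional $\|\lambda\partial_\lambda x_\lambda\|$ attains its minimum over $[0,\mu]$ at $\lambda=0$, where the error diverges.

## 5 Transfer and targets

### 5.1 Does the surrogate's weight survive transfer?

In the zero-boundary model, Step 4 needs the norms $\|x_\lambda\|$ for the original operator. Under white noise they can be dispensed with. Let
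$$\widetilde\lambda\in\arg\min_{0\le\lambda\le\mu}\big\{\|\widetilde x_\lambda\|^2+2\widehat{\mathcal J}\ell(\lambda)\big\}.$$
This weight depends on the data only through one Fourier transform of $\chi b$.

**Theorem 5.1 (Transfer).** Assume (M3) with $\Omega$ a rectangle. Let $u$ be a fixed image with edges, let $\eta=\sigma W$, and let $\varepsilon>0$. For all sufficiently fine settings,
$$\mathbb P\Big(\|x_{\widetilde\lambda}-u\|\le(1+\varepsilon)\inf_{\lambda>0}\|x_\lambda-u\|\Big)\to1\qquad(\sigma\to0).$$

Both reconstructions use the original operator, and the error is measured up to the boundary. The proof is in Appendix B.1.

### 5.2 Why is the oracle-associated target so stable?

In the matched Gaussian study of [9], the oracle weight varies by a factor of $220$ across noise levels. The associated target $\tau_{\rm or}=D_+(\lambda_{\rm or})/\|b\|$ varies by a factor of only $1.30$.

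**Proposition 5.2 (Law of the oracle-associated target).** Assume (M1) with $q=2$. Let $u$ be a fixed image with edges and let $\eta=\sigma W$. As $\sigma\to0$, a minimizer $\lambda_{\rm or}$ of $E$ exists with probability tending to one, $\log\lambda_{\rm or}/\log\sigma^2\to1$ in probability, and
$$\lim_{h\to0}\frac{D_+(\lambda_{\rm or})^2}{h^2}=\Big(\frac{\mathcal J_+(u)}{4\pi w}+o_P(1)\Big)\sqrt{\log(1/\lambda_{\rm or})}.$$

The proof is in Appendix B.2. The proposition suggests that $\tau_{\rm or}/(\log1/\lambda_{\rm or})^{1/4}$ should be nearly constant. The medians published in [9] give:

| Noise (%) | $\lambda_{\rm or}$ | $\tau_{\rm or}$ | $\tau_{\rm or}/(\log 1/\lambda_{\rm or})^{1/4}$ |
|---|---|---|---|
| 0.3 | 0.000115 | 0.07983 | 0.0460 |
| 1 | 0.000883 | 0.07357 | 0.0452 |
| 3 | 0.00514 | 0.06717 | 0.0443 |
| 5 | 0.0107 | 0.06429 | 0.0440 |
| 10 | 0.0253 | 0.06120 | 0.0442 |

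A hand calculation from the description of their phantom gives $\mathcal J_+\approx2.9$ and $\|b\|\approx0.43$. With $h=1/256$ and $w=2.5h$, the predicted constant is $h\sqrt{\mathcal J_+/(4\pi w)}/\|b\|\approx0.044$. This comparison is an illustration, and no proof depends on it.

### 5.3 What the theory does not reach

**No setting serves every image.** Suppose that one map $b\mapsto x(b)$ satisfied the bound of Theorem 4.5(i), with any constant, for every image with edges. Taking $\eta=0$ would give $x(Au)=u$. For $u_n=u+\cos(2\pi nx_1)$ we have $Au_n\to Au$. The bound at $u$ would then force $u_n=x(Au_n)\to u$, which is false. This is the argument of [2].

**A crude noise bound can replace knowledge of the image.** Let $\Omega=\mathbb T^2$ and suppose that $|\eta_n|\le\delta_n\to0$, however pessimistic the bounds $\delta_n$ may be. For exact data, the convergence in (3) is uniform over $\|u\|\le1$, because $ra(r)^2\to0$. So $h=h(\mu)$ can be chosen independently of $u$. Let $\mu_n\to0$ so slowly that
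$$\delta_n=o(\mu_nh(\mu_n)),\qquad\ell(\sqrt{\delta_n})+\delta_n=o(\ell(\mu_n)).$$
By (12) and the proof of Theorem 4.5, these settings give the limiting constants $3$ and $1$, the latter in probability, for every image or law covered by that theorem.

**Other restrictions.** We give no explicit values for the thresholds and have not tested the rule numerically. Zero boundary values are covered only for finite-order blur. Total-variation penalties, non-radial blurs and textures of unbounded variation are not treated.

## 6 Conclusion

In the three blur models considered, the half-pixel disagreement measures the edge energy, and the edge energy determines the leading term of the Tikhonov bias. With the bias known, the solution norm reveals how the error changes with $\lambda$. This replaces the external target and yields small-noise oracle inequalities without a spectral condition on the noise. Explicit thresholds for piecewise smooth images, and an edge law for Gaussian or disc blur with zero boundary values, remain open.

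## References

1. L. Ambrosio, N. Fusco, D. Pallara. *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford, 2000.
2. A. B. Bakushinskii. Remarks on choosing a regularization parameter using the quasi-optimality and ratio criterion. *USSR Comput. Math. Math. Phys.* 24, 1984.
3. F. Bauer, M. Reiß. Regularization independent of the noise level: an analysis of quasi-optimality. *Inverse Problems* 24, 2008.
4. T. Beretti, L. Gennaioli. Fourier transform of BV functions and applications. arXiv:2407.13347.
5. N. H. Bingham, C. M. Goldie, J. L. Teugels. *Regular Variation*. Cambridge, 1987.
6. L. Cavalier, G. K. Golubev, D. Picard, A. B. Tsybakov. Oracle inequalities for inverse problems. *Ann. Statist.* 30, 2002.
7. J. Chung, M. E. Kilmer, D. P. O'Leary. A framework for regularization via operator approximation. *SIAM J. Sci. Comput.* 37, 2015.
8. R. Dahlhaus, H. Künsch. Edge effects and efficient parameter estimation for stationary random fields. *Biometrika* 74, 1987.
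9. M. Español, M. Juvonen, S. Siltanen, I. Trombini, C. Wu. A structured-surrogate double-model approach to regularization parameter selection. arXiv:2611.09158.
10. T. Jahn. Noise level free regularisation of general linear inverse problems under unconstrained white noise. arXiv:2207.05997.
11. I. M. Johnstone, M. Raimondo. Periodic boxcar deconvolution and Diophantine approximation. *Ann. Statist.* 32, 2004.
12. M. Juvonen, B. Jensen, I. Pohjola, Y. Dong, S. Siltanen. Dual-grid parameter choice method with application to image deblurring. arXiv:2504.10259.
13. S. Kindermann, A. Neubauer. On the convergence of the quasioptimality criterion for (iterated) Tikhonov regularization. *Inverse Probl. Imaging* 2, 2008.
14. A. Kneip. Ordered linear smoothers. *Ann. Statist.* 22, 1994.
15. L. Kuipers, H. Niederreiter. *Uniform Distribution of Sequences*. Wiley, 1974.
16. K.-C. Li. Asymptotic optimality of $C_L$ and generalized cross-validation in ridge regression with application to spline smoothing. *Ann. Statist.* 14, 1986.
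17. K. Niinimäki et al. Multiresolution parameter choice method for total variation regularized tomography. *SIAM J. Imaging Sci.* 9, 2016.
18. A. Poliakovsky. Jump detection in Besov spaces via a new BBM formula. Applications to Aviles–Giga-type functionals. *Commun. Contemp. Math.* 20, 2018.
19. G. Porod. Die Röntgenkleinwinkelstreuung von dichtgepackten kolloiden Systemen. *Kolloid-Z.* 124, 1951.
20. T. Raus, U. Hämarik. On the quasioptimal regularization parameter choices for solving ill-posed problems. *J. Inverse Ill-Posed Probl.* 15, 2007.
21. S. J. Sheather, M. C. Jones. A reliable data-based bandwidth selection method for kernel density estimation. *J. R. Stat. Soc. B* 53, 1991.
22. C. D. Sogge. Concerning the $L^p$ norm of spectral clusters for second-order elliptic operators on compact manifolds. *J. Funct. Anal.* 77, 1988.
23. C. van Eeden. Mean integrated squared error of kernel estimators when the density and its derivative are not necessarily continuous. *Ann. Inst. Statist. Math.* 37, 1985.
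24. H. Widom. Asymptotic behavior of the eigenvalues of certain integral equations. *Trans. Amer. Math. Soc.* 109, 1963.
25. C. Wu, S. Siltanen. Automatic regularization parameter choice for tomography using a double model approach. arXiv:2602.08528.

# Appendices

## A Proof of the edge law

### A.1 Proofs of Lemmas 3.1 and 3.2

**Lemma 3.1.** For $y\in\mathbb R^2$ we have $\|U(\cdot+y)-U\|^2\le2\|U\|_\infty|DU|(\mathbb T^2)\,|y|$, and
$$\lim_{t\downarrow0}t^{-1}\|U(\cdot+ty)-U\|^2=\int_{J_U}[U]^2|y\cdot\nu|\,d\mathcal H^1.\tag{13}$$
This limit is known [18], and we recall the argument. Lift $U$ to the plane and integrate against a weight $\zeta\in C_c(\mathbb R^2)$, $\zeta\ge0$, whose integer translates sum to one. On a line, the quantity $t^{-1}\int\zeta\,|f(x+t)-f(x)|^2dx$ is the integral against $Df\otimes Df$ of a bounded kernel. The kernel tends to $\zeta$ on the diagonal and to zero elsewhere, so the limit is $\sum\zeta[f]^2$. Slicing [1, Theorem 3.108], dominated convergence and the area formula give (13).

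Let $Z$ be a standard Gaussian vector in $\mathbb R^2$, and put $H=(Z_1\pm Z_2)^2-2$. Parseval's identity gives
$$t^2\int e^{-t^2r^2/2}\,dm_\pm^U(r)=\tfrac12\,\mathbb E\big[H\,\|U(\cdot+tZ)-U\|^2\big].$$
Since $\mathbb E[H|Z\cdot\nu|]=\sqrt{2/\pi}\,(\nu_1\pm\nu_2)^2$, formula (13) yields
$$t\int e^{-t^2r^2/2}\,dm^U_\pm\to\mathcal J_\pm(U)/\sqrt{2\pi}.$$
Karamata's Tauberian theorem [5] gives the first limit in (2). The second follows by integrating $r^{-2}$ by parts against $(m_+^U+m_-^U)/2$. ∎

**Lemma 3.2.** If $\chi=1$, take $u_\chi=u$. Otherwise (M3) holds. Let $U$ be the zero extension of $u$, which is an image on $\mathbb T^2$. Then $\widetilde A^{-1}\chi\widetilde AU=\chi U+g$, where
$$\widehat g(\xi)=\sum_{k\in2\pi\mathbb Z^2}\widehat\chi(k)\Big(\frac{a(|\xi-k|)}{a(|\xi|)}-1\Big)\widehat U(\xi-k).$$
The bracket is bounded by $C(1+|k|)^\beta$, so $g\in L^2$. For fixed $k$, the bracket tends to zero as $|\xi|\to\infty$. By (2),
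$$R\sum_{|\xi|\ge R}|\widehat U(\xi-k)|^2\le C(1+|k|).$$
Minkowski's inequality and dominated convergence in $k$ now give $\sum_{|\xi|\ge R}|\widehat g(\xi)|^2=o(1/R)$. Integration by parts gives $m^g_\pm([0,R])=o(R)$. So adding $g$ to $\chi U$ changes neither limit in (2). ∎

### A.2 The zero-boundary operator

**A scaling limit.** Suppose that $\psi_K\to\psi$ locally uniformly on $(0,\infty)$ as $K\to\infty$, with $\psi$ continuous and $|\psi_K(t)|\le C\min\{1,(t+1/K)^\beta\}$. Then for every image $U$ on $\mathbb T^2$,
$$K\sum_\xi\psi_K(|\xi|/K)|\widehat U(\xi)|^2\to\frac{\mathcal J(U)}\pi\int_0^\infty\psi(t)\frac{dt}{t^2}.\tag{14}$$
Indeed, (2) gives the convergence on $\epsilon\le|\xi|/K\le1/\epsilon$. Higher frequencies contribute $O(\epsilon)$. By dyadic summation, lower frequencies contribute $O(\epsilon^{\beta-1}+K^{1-\beta})$.

**A variational formula.** For $\alpha>0$ put $K=(c/\alpha)^{1/\beta}$ and
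$$g(\alpha)=\alpha\langle(A+\alpha)^{-1}u,u\rangle=\sup_{\phi\in L^2(\Omega)}\big\{2\langle\phi,u\rangle-\|\phi\|^2-\alpha^{-1}\langle\widetilde A\phi,\phi\rangle\big\},\tag{15}$$
where $\phi$ is extended by zero. Let $\psi_*(t)=1/(1+t^{-\beta})$ and $C_\beta=\int_0^\infty\psi_*(t)t^{-2}dt$. We claim that
$$Kg(\alpha)\to C_\beta\mathcal J(u)/\pi\qquad(\alpha\to0).\tag{16}$$

**Upper bound.** Let $U$ be an image on $\mathbb T^2$ that extends $u$. Enlarging the supremum in (15) to $L^2(\mathbb T^2)$ gives
$$g(\alpha)\le\sum_\xi\frac{\alpha}{a(|\xi|)+\alpha}|\widehat U(\xi)|^2 .$$
By (14), $\limsup Kg(\alpha)\le C_\beta\mathcal J(U)/\pi$.

Construct $U$ by reflecting $u$ across the sides of $\Omega$ and multiplying by a smooth cutoff, with values in $[0,1]$, that equals one on $\overline\Omega$. Reflection creates no jump on $\partial\Omega$. Hence $\mathcal J(U)\to\mathcal J(u)$ as the support of the cutoff shrinks to $\overline\Omega$.

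**Lower bound.** Fix an integer $n\ge\beta/2$ and a real radial $k\in C_c^\infty(\mathbb R^2)$. Define $\psi$ by $\psi(|\xi|)=|\xi|^{2n}\widehat k(\xi)$. Let $\phi$ be obtained from $\chi u$ by the multiplier $\psi(|\xi|/K)$. The kernel of this multiplier is supported within distance $O(1/K)$ of the origin. So $\phi$ is supported in $\Omega$ for large $K$.

Insert $\phi$ in (15). For the linear term, polarize (14) between $\chi u$ and the zero extension of $u$. For the quadratic terms, use (14) with $\psi_K(t)=\psi(t)^2(1+a(Kt)/\alpha)$, noting that $a(Kt)/\alpha\le Ct^{-\beta}$. Letting $\alpha\to0$ and then $\chi\uparrow1$ gives
$$\liminf Kg(\alpha)\ge\frac{\mathcal J(u)}\pi\int_0^\infty\Big(2\psi-\frac{\psi^2}{\psi_*}\Big)\frac{dt}{t^2}=\frac{\mathcal J(u)}\pi\Big(C_\beta-\int_0^\infty\frac{(\psi-\psi_*)^2}{\psi_*\,t^2}\,dt\Big).$$

The last integral can be made arbitrarily small. First approximate $\psi_*$ in this weighted $L^2$ norm by some $\psi_0\in C_c^\infty(0,\infty)$. Then $\psi_0(|\xi|)=|\xi|^{2n}\widehat{k_0}(\xi)$ for a radial Schwartz function $k_0$. Cutting off $k_0$ smoothly at a large radius gives an admissible $\psi$ with $|\psi-\psi_0|\le\epsilon\min(1,t^{2n})$. This proves (16).

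**Inversion.** Let $\Sigma(\alpha)=\|\mathbf 1_{[0,\alpha]}(A)u\|^2$. Then $\Sigma(\alpha)\le2g(\alpha)\le C\alpha^{1/\beta}$, and
$$g(\alpha t)=\int_0^\infty\Sigma(\alpha y)\frac{t\,dy}{(y+t)^2},\qquad\int_0^\infty y^{1/\beta}\frac{t\,dy}{(y+t)^2}=C_\beta t^{1/\beta}.$$
By Helly's theorem, the monotone functions $y\mapsto K\Sigma(\alpha y)$ have subsequential limits as $\alpha\to0$. By (16) and dominated convergence, each limit has the same Stieltjes transform as $\mathcal J(u)y^{1/\beta}/\pi$, and therefore equals it. Thus $K\Sigma(\alpha)\to\mathcal J(u)/\pi$.

Finally, $A$ is positive, so $N_u(\alpha^2)=\Sigma(\alpha)$. Since $\omega(\alpha^2)\sim1/(\pi K)$, this is Theorem 3.3(i). ∎

### A.3 The disc blur

Here the spectrum of the image could concentrate near the zeros of $a$. We show that for almost every radius it does not.

Fix a compact interval $I\subset(0,\infty)$ of radii and a sign. Write $m=m_\pm^u$ and $j=\mathcal J_\pm(u)/\pi$, so that $m([0,R])=(j+o(1))R$. It suffices to show, for almost every $\rho\in I$, that $\omega(s)\sim C_\rho s^{1/3}$ with $C_\rho>0$, and that
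$$m(\{a^2>s\})=(j+o(1))|\{a^2>s\}|,\qquad\int_{\{a^2\le s\}}\frac{dm}{r^2}=(j+o(1))\,\pi\omega(s).\tag{17}$$
Averaging the second formula over the two signs then gives Theorem 3.3(i).

**Step 1: thin annuli carry little mass.** By Sogge's theorem [22], the projection $\Pi_R$ onto the frequencies $R\le|\xi|\le R+1$ satisfies $\|\Pi_Rf\|_2\le CR^{1/6}\|f\|_{6/5}$ for $R\ge1$.

Take $f=u-e^{\Delta/R^2}u$. Then $\|f\|_1\le C/R$ and $\|f\|_\infty\le C$, so $\|f\|_{6/5}\le CR^{-5/6}$. On the annulus, $|\widehat f|\ge(1-e^{-1})|\widehat u|$. Therefore
$$m([R,R+1])\le CR^{2/3}.$$

**Step 2: equidistribution.** Define
$$\operatorname{disc}(R,\rho)=\sup_{Q,Y}\Big|m(\{r\in Q:\rho r\bmod\pi\in Y\})-\frac{|Y|}\pi m(Q)\Big|,$$
where $Q\subset[0,R]$ is an interval and $Y\subset\mathbb R/\pi\mathbb Z$ is an arc.

Majorize $\mathbf 1_I$ by an integrable function whose Fourier transform is supported in $[-2,2]$. For every $n\ge1$, Step 1 then gives
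$$\int_I\Big|\int_Qe^{2in\rho r}dm(r)\Big|^2d\rho\le C\iint_{Q^2,\ |r-r'|\le1}dm\,dm\le CR^{5/3}.$$
For fixed $Q$, the Erdős–Turán inequality [15] bounds the supremum over $Y$ by
$$C\,\frac{m(Q)}R+C\sum_{n\le R}\frac1n\Big|\int_Qe^{2in\rho r}dm\Big| .$$
This has norm at most $CR^{5/6}\log R$ in $L^2(I)$, for $R\ge2$.

By Step 1, $[0,R]$ splits into $O(R^{1/12})$ intervals of mass $O(R^{11/12})$. Any $Q$ is a union of such intervals and at most two partial ones. Hence
$$\|\operatorname{disc}(R,\cdot)\|_{L^2(I)}\le CR^{11/12}\log R .$$
Divide by $R^{12/13}$, sum over dyadic $R$, and use monotonicity in $R$. For almost every $\rho$,
$$\operatorname{disc}(R,\rho)=O(R^{12/13}).\tag{18}$$

**Step 3: the main range.** The asymptotics of $J_1$ give
$$a(r)=c_\rho r^{-3/2}(\cos\varphi+O(1/r)),\qquad\varphi=\rho r-3\pi/4 .$$
Put $K=(c_\rho^2/s)^{1/3}$ and $t=r/K$. Then $a^2\le s$ means $|\cos\varphi+O(1/r)|\le t^{3/2}$.

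By (18), the image of $m/K$ under $r\mapsto(t,\varphi\bmod\pi)$ converges vaguely to $j\,dt\,d\varphi/\pi$. The set $\mathcal Z=\{|\cos\varphi|\le t^{3/2}\}$ has null boundary. The bound $m([0,R])\le CR$ controls the remaining tails, so for every $\epsilon>0$,
$$\frac{m(\{a^2>s\})}K\to\frac j\pi|\mathcal Z^c|,\qquad K\int_{\{a^2\le s,\ r\ge\epsilon K\}}\frac{dm}{r^2}\to\frac j\pi\iint_{\mathcal Z,\ t\ge\epsilon}\frac{dt\,d\varphi}{t^2}.\tag{19}$$
The last integral stays finite as $\epsilon\to0$, because the sections of $\mathcal Z$ have length $O(t^{3/2})$.

**Step 4: intermediate frequencies.** On $[R,2R]$, the condition $a^2\le s$ confines $\varphi$ to an arc of length $C((R/K)^{3/2}+1/R)$. By (18), this block contributes at most
$$C\big(R^{1/2}K^{-3/2}+R^{-14/13}\big)$$
to $\int_{\{a^2\le s\}}r^{-2}dm$. Sum over dyadic blocks between $s^{-14/45}\asymp K^{14/15}$ and $\epsilon K$. The total is at most $C\epsilon^{1/2}/K+CK^{-196/195}$.

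**Step 5: low frequencies.** The positive zeros of $J_1$ are simple. Together with the asymptotics of $J_1$ and $J_1'$, this gives, for $y\ge y_0>0$,
$$|y^{1/2}J_1(y)|\ge c(y_0)\operatorname{dist}(y,\{J_1=0\}).\tag{20}$$
Hence $|\{\rho\in I:a(r)^2\le s\}|\le Cr^{3/2}\sqrt s$ for $r\ge1$.

Let $X(s,\rho)$ be the integral of $r^{-2}dm$ over $\{a^2\le s,\ r\le2s^{-14/45}\}$. Then
$$\int_IX(s,\rho)\,d\rho\le C\sqrt s\int_{r\le2s^{-14/45}}r^{-1/2}dm\le Cs^{1/3+1/90}.$$
Summing over $s=2^{-n}$ shows that $X(2^{-n},\rho)=o(2^{-n/3})$ for almost every $\rho$. Comparing any $s$ with the next larger dyadic value, we see that the range $r\le s^{-14/45}$ contributes $o(1/K)$.

**Conclusion.** Steps 4 and 5 show that (19) also holds with $\epsilon=0$.

The same limits hold with $j=1$ when $m$ is replaced by Lebesgue measure on $[1,\infty)$. Its discrepancy is $O(1)$, and (20) bounds each low-frequency block directly by $CR^{1/2}K^{-3/2}$. This gives $\omega(s)\sim C_\rho s^{1/3}$. Dividing the two sets of limits gives (17). ∎

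## B Proofs for white noise

Put $T(\lambda)=\sum_\xi a(|\xi|)^2/(a(|\xi|)^2+\lambda)^2$.

### B.1 Proof of Theorem 5.1

**Eigenvalues.** The number of eigenvalues of $A$ above $\alpha$ is asymptotic to $|\Omega|(c/\alpha)^{2/\beta}/(4\pi)$ as $\alpha\to0$. For the planar convolution with symbol $c(1+r^2)^{-\beta/2}$, restricted to $\Omega$, this is Widom's theorem [24].

Periodization adds a kernel that is smooth near $\overline\Omega\times\overline\Omega$, whose singular values decay faster than any power. Moreover, $a$ lies between $(c\pm\epsilon)(1+r^2)^{-\beta/2}$ outside finitely many frequencies. The min–max principle gives the claim.

The surrogate obeys the same law with $|\Omega|$ replaced by $1$. Integrating against the counting functions gives $T(\lambda)\sim c_1\lambda^{-1-2\theta}$ with $c_1>0$, and
$$\mathbb E\|z_\lambda\|^2\sim\sigma^2|\Omega|\,T(\lambda)\qquad(\lambda\to0).$$

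**The original problem.** Define $\lambda_\sigma$ by $\ell(\lambda_\sigma)=\sigma^2T(\lambda_\sigma)=:\ell_\sigma$, so that $\lambda_\sigma\to0$. At $\lambda=t\lambda_\sigma$, the covariance of the Gaussian vector $z_\lambda$ has norm at most $\sigma^2/(4\lambda)=o(\ell_\sigma)$. Chebyshev's inequality and Corollary 3.4 give, in probability,
$$\frac{\|e_{t\lambda_\sigma}\|^2}{\ell_\sigma}\to(1-\theta)\mathcal J(u)t^\theta,\qquad\frac{\|z_{t\lambda_\sigma}\|^2}{\ell_\sigma}\to|\Omega|t^{-1-2\theta},\qquad\frac{\langle e_{t'\lambda_\sigma},z_{t\lambda_\sigma}\rangle}{\ell_\sigma}\to0 .$$
By monotonicity and (6), these limits are uniform for $t,t'$ in compact subsets of $(0,\infty)$. So with probability tending to one, $E_*^2\asymp\ell_\sigma$ and $\Lambda/\lambda_\sigma$ lies in a fixed compact subset of $(0,\infty)$.

It follows that, in probability, $\Gamma\to0$, $E_{\rm or}^2/\ell_\sigma\to\min f$, and $E(t\lambda_\sigma)^2/\ell_\sigma\to f(t)$ locally uniformly, where
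$$f(t)=(1-\theta)\mathcal J(u)t^\theta+|\Omega|t^{-1-2\theta}.$$

**The tapered problem.** By Lemma 3.2, $\chi b=\widetilde Au_\chi+\sigma\chi W$. Since $u_\chi$ satisfies (2), the proofs of Theorem 3.3(i) and Corollary 3.4 apply to $(\widetilde A,u_\chi)$ with the constant $\mathcal J(\chi u)$. The propagated noise has mean square $\sigma^2\|\chi\|^2T(\lambda)$ and obeys the same covariance bound. The conclusions above therefore hold for this problem with
$$\widetilde f(t)=(1-\theta)\mathcal J(\chi u)t^\theta+\|\chi\|^2t^{-1-2\theta}.$$

Fix a small $\varepsilon_1>0$. For fine settings, Proposition 3.5 shows that Proposition 4.2 applies to the tapered problem with probability tending to one. On that event, $\widetilde t=\widetilde\lambda/\lambda_\sigma$ stays in a compact set and
$$\widetilde f(\widetilde t)\le(1+400\varepsilon_1)\min\widetilde f+o_P(1).$$

**Comparison.** We have $pf\le\widetilde f\le f$, where $p=\min\{\mathcal J(\chi u)/\mathcal J(u),\ \|\chi\|^2/|\Omega|\}$. Hence
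$$E(\widetilde\lambda)^2/E_{\rm or}^2\le(1+400\varepsilon_1)/p+o_P(1).$$
Since $p\to1$ as $d\to0$, the theorem follows. ∎

### B.2 Proof of Proposition 5.2

Write $B(\lambda)=\|e_\lambda\|^2$ and $r_\lambda=\sqrt{\log(1/\lambda)}/w$. Corollary 3.4 gives $B(\lambda)\sim\mathcal J(u)/(\pi r_\lambda)$, so
$$B(\sigma^p)\sim(2/p)^{1/2}B(\sigma^2)\qquad(p>0).$$
Also $\kappa(\lambda)\sim r_\lambda/\pi$. Lemma 4.4 and the shift argument of Theorem 4.5(iii) give $\Gamma\to0$ in probability.

**Weights $\sigma^p$ with $p<2$.** Splitting the sum at $|\xi|=2r_\lambda$ shows that $T(\lambda)\le C\lambda^{-1}\log(1/\lambda)$ for small $\lambda$. So $\|z_{\sigma^p}\|^2=o_P(B(\sigma^2))$. Letting $p\uparrow2$ gives
$$E_*^2\le(1+o_P(1))B(\sigma^2).$$

**Weights $\sigma^p$ with $p>2$.** Some frequency has modulus within $2\pi$ of $r_{\sigma^p}$, and there $a^2=\sigma^{p+o(1)}$. This mode alone makes $\|z_{\sigma^p}\|\to\infty$ in probability. So with probability tending to one, $\Lambda$ is a compact interval in $(\sigma^p,\infty)$. By (9), $E$ then attains its infimum, and every minimizer lies in $\Lambda$. Letting $p\downarrow2$ gives
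$$B(\lambda_{\rm or})\ge(1-o_P(1))B(\sigma^2).$$

**The oracle weight.** We have $B(\lambda_{\rm or})+\|z_{\lambda_{\rm or}}\|^2\le(1+2\Gamma)E_*^2$. With the two previous bounds, this shows that $B(\lambda_{\rm or})/B(\sigma^2)\to1$ in probability, which is the claim about $\log\lambda_{\rm or}$. It also shows that $\|z_{\lambda_{\rm or}}\|^2=o_P(1/K)$, where $K=3r_{\sigma^2}$.

For $|\xi|>K$ we have $a\le\sigma^9$. On the event $\lambda_{\rm or}\ge\sigma^3$, therefore,
$$\|\nabla z_{\lambda_{\rm or}}\|^2\le K^2\|z_{\lambda_{\rm or}}\|^2+\sigma^5\sum_\xi|\xi|^2a(|\xi|)\,|\widehat W(\xi)|^2=o_P(K).$$
Almost surely $\widetilde Ab\in H^1$, so (3) applies at the weight $\lambda_{\rm or}$. The noise is negligible in it by the last display, and (4) evaluates the noise-free part. ∎
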